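# One Extra Antenna: The Complexity of Max-Min Fairness Transceiver Design for Nearly MISO and Nearly SIMO Interference Channels

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the maximization of the minimum signal to interference plus noise ratio (SINR) in a single-stream interference channel with individual power budgets. This problem is polynomial time solvable if all receivers have one antenna (MISO) or all transmitters have one antenna (SIMO). It is strongly NP-hard if every node has two. We ask how many antennas can be added to the single-antenna side before tractability is lost, and show that the answer depends on the side.

One extra antenna at one receiver of a MISO network makes the problem strongly NP-hard, even if no node has more than two antennas and all data are integers of absolute value at most 16. In contrast, a SIMO network with any fixed number of extra transmit antennas remains polynomial time solvable, provided that the dynamic range of the data is polynomially bounded. If neither the dynamic range nor the array size is restricted, one extra antenna on either side makes the optimum NP-hard to approximate within a factor $2^{L^{1-\alpha}}$, where $L$ is the input length and $\alpha>0$ is any constant. Finally, for $d$ extra antennas facing arrays of at most $A$ antennas, we give a $(1-\epsilon)$-approximation in time $(L/\epsilon)^{O(Ad)}$, whatever the dynamic range. Under the exponential time hypothesis, this exponent is optimal up to a constant factor.

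**Index Terms:** Approximation scheme, beamforming, complexity, interference channel, max-min fairness, transceiver design.

## I. Introduction

In an interference channel with multi-antenna nodes, a standard way to treat the users fairly is to choose the transmit and receive beamformers so that the smallest SINR is as large as possible. The difficulty of this task depends on where the antennas are. It is polynomial time solvable for MISO networks [2], [3] and for SIMO networks [4]. Liu, Dai, and Luo [1] proved that it is strongly NP-hard when every link has at least two antennas at one end and at least three at the other. Razaviyayn, Hong, and Luo [5] proved hardness of a covariance formulation with two antennas per node and complex channels. Liu [6] obtained strong NP-hardness with two antennas per node for both real and complex channels.

These results cover the networks in which all links have the same antenna numbers. However, their hard instances have multiple antennas at every node on both sides. They do not address a downlink in which one terminal has a second antenna, or a downlink that shares its band with a single uplink. Mixed uplink and downlink designs have been studied for full-duplex systems, where [7] identifies a tractable case by restricting the self-interference model. To our knowledge, the complexity of networks that are only a few antennas away from MISO or SIMO has not been examined. One might expect them to be easy, since fixing one short beamformer returns the problem to a tractable class. By reciprocity, one might also expect the two classes to behave alike.

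We show that both expectations fail unless P = NP. Write $\mathrm{MISO}_d$ for MISO networks with at most $d$ extra receive antennas in total, and $\mathrm{SIMO}_d$ for SIMO networks with at most $d$ extra transmit antennas in total. Let $A$ be the largest array size on the opposite side, $L$ the input length, and $\Lambda$ the dynamic range of the data, defined in Section II. Table I gives our classification, where FPTAS stands for fully polynomial time approximation scheme. We also show that the approximation scheme for bounded arrays has the optimal exponent $\Theta(Ad)$ under the exponential time hypothesis (ETH).

**Table I. Complexity for every fixed $d\ge1$**

| Restriction | $\mathrm{MISO}_d$ | $\mathrm{SIMO}_d$ |
|---|---|---|
| $\Lambda$ polynomially bounded, any $A$ | strongly NP-hard; FPTAS | polynomial time solvable |
| $A\ge2$ fixed, any $\Lambda$ | strongly NP-hard; FPTAS | NP-hard; FPTAS |
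| none | NP-hard within $2^{L^{1-\alpha}}$ | NP-hard within $2^{L^{1-\alpha}}$ |

Antennas with zero channels do not change the optimum, so our first theorem implies the max-min hardness theorems of [1] and [6]. The entries for $\mathrm{SIMO}_d$ extend [4] beyond SIMO networks. A complexity gap between uplink and downlink is known when the base station association is also optimized [8], [9]. Here such a gap appears without any discrete variable.

*Notation:* The symbols $(\cdot)^T$ and $(\cdot)^\dagger$ denote transpose and conjugate transpose. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\rho(\cdot)$ is the spectral radius. Vector inequalities are entrywise, and $[n]=\{1,\dots,n\}$.

## II. Problem Formulation

There are $K$ users. User $k$ has $N_k$ transmit antennas, $M_k$ receive antennas, noise power $\sigma_k^2>0$, and budget $P_k>0$. The channel from transmitter $j$ to receiver $k$ is $\mathbf H_{kj}\in\mathbb C^{M_k\times N_j}$, and $\mathbf H_{kk}\neq\mathbf 0$. As in [1],
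$$
\mathrm{SINR}_k=\frac{|\mathbf u_k^\dagger\mathbf H_{kk}\mathbf v_k|^2}{\sigma_k^2\|\mathbf u_k\|^2+\sum_{j\ne k}|\mathbf u_k^\dagger\mathbf H_{kj}\mathbf v_j|^2},
$$
and the design problem is
$$
\gamma^*=\max\Big\{\min_k\mathrm{SINR}_k:\ \mathbf u_k\ne\mathbf 0,\ \|\mathbf v_k\|^2\le P_k,\ k\in[K]\Big\}.\tag{1}
$$
All data have rational real and imaginary parts, of total bit length $L$.

The class $\mathrm{MISO}_d$ is defined by $\sum_k(M_k-1)\le d$. Its *small side* is the receive side, and $A=\max_kN_k$. The class $\mathrm{SIMO}_d$ is defined by $\sum_k(N_k-1)\le d$. Its small side is the transmit side, and $A=\max_kM_k$.

The *dynamic range* $\Lambda\ge2$ is the least power of two such that
$$
\sigma_k^2,\ P_k,\ \|\mathbf H_{kk}\|\in[1/\Lambda,\Lambda],\qquad\|\mathbf H_{kj}\|\le\Lambda\qquad\text{for all }k,j.
$$
Thus $\log\Lambda=O(L)$. Channel matched beamformers with power $1/\Lambda$, together with the interference-free bound, give
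$$
\gamma_0\triangleq1/(K\Lambda^4)\le\gamma^*\le\Lambda^4.\tag{2}
$$

A feasible point is *$\epsilon$-optimal* if its value is at least $(1-\epsilon)\gamma^*$. As is usual for continuous problems, *polynomial time solvable* means that such a point can be found in time polynomial in $L$ and $\log(1/\epsilon)$. An FPTAS may take time polynomial in $L$ and $1/\epsilon$. Our algorithms use two known results.

**Fact 1** ([2]–[4]): Problem (1) is polynomial time solvable for $\mathrm{MISO}_0$ and $\mathrm{SIMO}_0$.

**Fact 2** ([10, Ch. 13], [11]): Suppose we are given $s$ polynomials of degree at most $\Delta\ge2$ in $D$ real variables, with rational coefficients of bit length at most $\tau$, and a positive integer $b$. In time $(s\Delta)^{O(D)}\mathrm{poly}(\tau,b)$ one can list all sign vectors in $\{-1,0,1\}^s$ that the polynomials realize, each with a rational point within $2^{-b}$ of a point realizing it.

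## III. Computational Complexity Analysis

We say that user $k$ *hears* user $j$ through $\mathbf H_{kj}$. Unspecified cross channels are zero, and a node has one antenna unless stated otherwise. All channels in this section are real, and the proofs apply to both real and complex beamformers.

### A. One Extra Receive Antenna

**Theorem 3.1:** Consider $\mathrm{MISO}_1$ networks with $A=2$ whose channel entries, noise powers, and budgets are integers of absolute value at most 16. For some absolute constant $c>0$, it is NP-hard to distinguish $\gamma^*\ge1/2$ from $\gamma^*\le1/2-2^{-cK}$. In particular, checking an SINR target is strongly NP-hard.

We start from a quadratic problem with one concave direction. The NP-hardness of such problems is due to Pardalos and Vavasis [12]; see also [13]. We need an explicit and robust version, which we derive from a two-dimensional projection of the Klee–Minty cube that retains all its vertices (cf. [14]).

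Take a 3SAT formula on $n$ variables, with three distinct variables in each clause. Let $\theta=1/8$, $\delta=\theta^{2n+2}$, and $z_{n+1}=0$. For $\mathbf z\in\mathbb R^n$ put
$$
a_i=z_i-\theta z_{i+1},\qquad b_i=1-z_i-\theta z_{i+1},\qquad\lambda=z_1-(1-\theta)\sum_{i=2}^n\theta^{2i-3}z_i.
$$
Give the two literals of variable $i$ the values $z_i$ and $1-z_i$. Let $\mathcal H$ consist of the affine functions $a_i,b_i$ and, for each clause, the sum of its literal values minus $3/4$.

**Lemma 3.1:** If the formula is satisfiable, some $\mathbf z\in[0,1]^n$ has $h(\mathbf z)\ge0$ for all $h\in\mathcal H$ and $\lambda=z_1^2$. Conversely, suppose that $h(\mathbf z)\ge-\delta$ for all $h\in\mathcal H$. Then $|z_i|\le2$ for all $i$, and if also $\lambda-z_1^2\le\delta$, the formula is satisfiable.

*Proof:* With $\varphi(z)=z(1-z)$ we have $a_ib_i=\varphi(z_i)-\theta^2\varphi(z_{i+1})-\theta(1-\theta)z_{i+1}$. Telescoping gives
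$$
\lambda-z_1^2=\sum_{i=1}^n\theta^{2i-2}a_ib_i.\tag{3}
$$
Given a satisfying assignment, define $z_n,\dots,z_1$ by $b_i=0$ for true variables and $a_i=0$ for false ones. Then $\mathbf z\in[0,1]^n$ and true literals have value at least $7/8$. This proves the first claim.

For the converse, downward induction gives $|z_i|\le2$. Hence $a_i+b_i\in[1/2,3/2]$ and $a_ib_i\ge-2\delta$. If $\lambda-z_1^2\le\delta$, each term of (3) is therefore at most $4\delta$, so $a_ib_i\le4\theta^4$. Since $\max(a_i,b_i)\ge1/4$, we get $|\min(a_i,b_i)|\le1/256$. Because $7\theta/6+1/256<1/6$, another downward induction puts every $z_i$ within $1/6$ of $0$ or $1$. Round accordingly. An unsatisfied clause would have literal sum at most $1/2<3/4-\delta$. ■

*Proof of Theorem 3.1:* The task is to realize Lemma 3.1, whose coefficients need $O(n)$ bits, by a network with bounded data. Let $\xi=\delta/C$, where $C$ is a sufficiently large absolute power of two. The SINR target is $1/2$. Unless stated otherwise, direct channels are $1$ and budgets are $16$.

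*Variable users.* User $j\in[n]$ has two transmit antennas, direct channel $(1,0)$, noise power $2$, and budget $2$. It hears nobody, so it meets the target exactly when the first entry of $\mathbf v_j$ has modulus at least one. It will be heard only by single-antenna receivers, through multiples of $(1,\pm1)$. Dividing $\mathbf v_j$ by its first entry and then taking the real part increases neither its power nor any interference. We may thus assume that $\mathbf v_j=(1,\xi z_j)^T$ with $z_j$ real.

*Meters.* Let $\ell(\mathbf z)=c_0+\sum_jc_jz_j$ have dyadic coefficients with $\sum_{j\ge0}|c_j|\le1/2$. Put $w=2+2\xi c_0-\sum_{j\ge1}|c_j|\in[3/2,5/2]$. Choose the least $r\ge3$ such that $w$ and all $c_j$ are multiples of $2^{-r}$, and write
$$
|c_j|=\sum_{i=1}^r\beta_{ij}2^{-i},\quad\beta_{ij}\in\{0,1\},\qquad w=\sum_{i=1}^r\nu_i2^{-i},\quad\nu_i\in\{1,2,3\}.
$$
The second expansion exists because $w-(1-2^{-r})$ is a sum of two $r$-bit numbers in $[0,1)$.

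A *meter* for $\ell$ is a chain of $r$ users. Its $i$-th user has noise power $\nu_i$ and, if $i<r$, hears the $(i+1)$-th through $1$. It also hears variable user $j$ through $(1,\operatorname{sgn}c_j)$ whenever $\beta_{ij}=1$. With $p_{r+1}=0$, the least powers meeting the target satisfy
$$
p_i=\frac12\Big(\nu_i+p_{i+1}+\sum_j\beta_{ij}\big(1+\operatorname{sgn}(c_j)\xi z_j\big)^2\Big).\tag{4}
$$
The first user, called the *head*, therefore needs power
$$
p_1=2+2\xi\ell(\mathbf z)+\xi^2\sum_{j\ge1}|c_j|z_j^2.\tag{5}
$$
For each $h\in\mathcal H$, install a meter for $-(h+\delta/2)/16$ and give its head budget $2$. Install also two meters for $4\xi(\lambda-\delta/2)$, with heads $E_+$ and $E_-$.

*The extra antenna.* Add two users $B_\pm$ with noise power $2$ that hear variable user $1$ through $(4,\pm4)$. They need power $1+8(1\pm\xi z_1)^2$. Finally, add user $0$ with two receive antennas, direct channel $(1,1)^T$, noise power $5$, and budget $4$. It hears $B_+$ and $E_+$ through $(1,0)^T$, and it hears $B_-$ and $E_-$ through $(0,1)^T$.

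The interference graph is acyclic, so for a given $\mathbf z$ it is best for every user to use its least power. Suppose that $|z_j|\le2$ for all $j$. The interference plus noise covariance at receiver $0$ is then diagonal, with entries $S\pm16\xi z_1$, where
$$
S=16+8\xi^2z_1^2+8\xi^2(\lambda-\delta/2)+O(\xi^3).
$$
The implied constants here and in (6) are absolute. With the optimal receiver, $\mathrm{SINR}_0$ is $p_0$ times the sum of the reciprocals of these two entries. User $0$ thus needs power
$$
p_0=\frac{S^2-256\xi^2z_1^2}{4S}=4+2\xi^2(\lambda-z_1^2-\delta/2)+O(\xi^3).\tag{6}
$$
Every meter has $O(n)$ users, so the construction takes polynomial time.

Suppose that the formula is satisfiable, and take $\mathbf z$ from Lemma 3.1. By (5), each head with budget $2$ needs at most $2-\xi\delta/16+\xi^2/2\le2$. By (6), $p_0\le4$. Each meter user hears at most three variable users, because each $h$ involves at most three variables and the coefficients of $\lambda$ occupy disjoint binary positions. Induction in (4) then gives $p_i\le(3+16+12)/2\le16$. The variable users and $B_\pm$ also respect their budgets. Hence $\gamma^*\ge1/2$.

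Conversely, suppose that $\gamma^*\ge\frac12(1+\xi^3/129)^{-1}$. Within the budgets, the interference at any receiver is at most $64$ times its noise. Multiplying all powers by $1+\xi^3$ therefore multiplies each SINR by at least $1+\xi^3/129$. So the target $1/2$ is met with budgets enlarged by the factor $1+\xi^3$. Now (5) gives $h(\mathbf z)\ge-\delta/2-16\xi^2\ge-\delta$ for all $h\in\mathcal H$. Thus $|z_j|\le2$, and (6) gives $\lambda-z_1^2\le\delta/2+O(\xi)\le\delta$. By Lemma 3.1 the formula is satisfiable. Since $\xi=2^{-O(n)}$ and $K\ge n$, the theorem follows. ■

The gap in Theorem 3.1 is exponentially small although the data are bounded. This is why strong NP-hardness is compatible with an FPTAS in Table I.

### B. One Extra Antenna on Either Side

**Theorem 3.2:** Let $\Lambda$ be unrestricted. The following statements hold for $\mathrm{SIMO}_d$ and for $\mathrm{MISO}_d$.

(a) For $d=1$, unrestricted $A$, and any fixed $\alpha>0$, it is NP-hard to approximate $\gamma^*$ within a factor $2^{L^{1-\alpha}}$.

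(b) Under ETH there are constants $c,q_0>0$ such that, for any fixed $A\ge2$ and $d\ge1$ with $(A-1)d\ge q_0$, no algorithm finds a $\frac12$-optimal point in time $O(L^{cAd})$.

(c) For $d=1$ and $A=2$, it is NP-hard to distinguish $\gamma^*\ge1+2^{-L}$ from $\gamma^*\le1$.

The idea is to store many vertices of a graph in the digits of a single antenna weight, and to let the rest of the network decode them one at a time.

We use networks with unit noise powers and a common budget $P$, in which each $\mathbf H_{kk}$ has top left entry $1$ and all other entries $0$. If all SINRs are positive, we may normalize $\mathbf u_k^\dagger=(1,\mathbf x_k^T)$ and $\mathbf v_j=\sqrt{p_j}\,(1,\mathbf t_j^T)^T$. The entries of $\mathbf x_k$ and $\mathbf t_j$ are called *parameters*. A node has one antenna more than it has parameters. For $k\neq j$ define the *amplitude*
$$
a_{kj}=(1,\mathbf x_k^T)\,\mathbf H_{kj}\,(1,\mathbf t_j^T)^T.
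$$
Any function that is affine in $\mathbf x_k$ and affine in $\mathbf t_j$ can be prescribed as $a_{kj}$. With $F_{kj}=|a_{kj}|^2$ and $F_{kk}=0$,
$$
\mathrm{SINR}_k=\frac{p_k}{1+\|\mathbf x_k\|^2+(\mathbf F\mathbf p)_k}.
$$
The *reversed* network, with channels $\mathbf H_{jk}^T$, has matrix $\mathbf F^T$. Reversal exchanges $\mathrm{SIMO}_d$ and $\mathrm{MISO}_d$. The next lemma is a quantitative form of the classical Perron root criterion for power control.

**Lemma 3.2:** The following hold for such a network and for its reverse.

(i) If some point has minimum SINR at least $\gamma>0$, its parameters satisfy $\rho(\mathbf F)<1/\gamma$.

(ii) Suppose that some parameters give $\rho(\mathbf F)\le\rho_0$, with all $F_{kj}$, $1+\|\mathbf x_k\|^2$, and $1+\|\mathbf t_j\|^2$ at most $B$. If $0<\gamma\le2$, $\gamma\rho_0<1$, and $P\ge B\big(2KB/(1-\gamma\rho_0)\big)^K$, then $\gamma^*\ge\gamma$.

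*Proof:* In (i) we have $\mathbf p>\mathbf 0$ and $\gamma\mathbf F\mathbf p<\mathbf p$. For (ii), let $\nu_k=1+\|\mathbf x_k\|^2$ and $\mathbf p=\gamma(\mathbf I-\gamma\mathbf F)^{-1}\boldsymbol\nu>\mathbf 0$. All SINRs then equal $\gamma$. Since $|\det(\mathbf I-\gamma\mathbf F)|\ge(1-\gamma\rho_0)^K$, Cramer's rule gives $p_k\le P/B$. The same arguments apply to $\mathbf F^T$. ■

*Proof of Theorem 3.2:* Take a graph with vertex set $[n]$, $n\ge3$, and a clique size $q=md$ with $2\le q\le n$. For an integer $\Gamma\ge1$ put
$$
\delta=\frac1{32n\Gamma^2},\qquad\eta=\frac{\delta^m}{24m},\qquad\beta=\frac{\eta}{(2\Gamma)^n},\qquad W=4\Gamma^2\beta^{-m}.
$$
We build a $\mathrm{SIMO}_d$ network in which $\rho(\mathbf F)\le1$ is attainable if the graph has a $q$-clique, while $\rho(\mathbf F)\ge\Gamma^2$ for all parameters otherwise.

*Construction.* An *AND gate* is a user with one receive parameter $x$ that hears its two inputs with amplitudes $x$ and $1-x$. Like the clause receivers of [1], it can choose which interferer to receive but cannot null them all. Call $(l,s)\in[d]\times[m]$ a *position*. The network has four kinds of components.

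1. For each $l\in[d]$ there is a *source* with one transmit parameter $t_l$. These are the only extra transmit antennas.
2. For each position $(l,s)$ and vertex $b$ there is a *test*. It consists of one or two directed rings of users, and of an output user $Z_{l,s,b}$ that hears all of these ring users with amplitude $1$. A ring user hears its predecessor, and may also hear source $l$ and the users $Y_{l,i,b'}$ with $i<s$.
3. The user $Y_{l,s,b}$ is the last in a chain of $n-2$ AND gates that combines the $n-1$ users $Z_{l,s,b'}$ with $b'\ne b$.
4. For any two distinct positions $(l,s),(l',s')$ and any equal or nonadjacent vertices $b,b'$, a *conflict gate* is an AND gate with inputs $Y_{l,s,b}$ and $Y_{l',s',b'}$. Every source hears every conflict gate with amplitude $1$.

The *gain* of a ring is the modulus of the product of the amplitudes around it. A ring with $r$ users and gain $G$ gives a principal submatrix of $\mathbf F$ with spectral radius $G^{2/r}$.

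Fix $l$ and drop it from the notation. The tests, specified below, come with a code $t(\boldsymbol\pi)$ for $\boldsymbol\pi\in[n]^m$ and have two properties.

**(T1)** If $t=t(\boldsymbol\pi)$, the parameters of test $(s,\pi_s)$ can be chosen so that its rings have gain at most $1$ and it hears the source and all $Y_{i,\pi_i}$, $i<s$, with amplitude zero. The parameters of any other test can be chosen so that its rings have gain zero.

**(T2)** Given $\pi_1,\dots,\pi_{s-1}$, call test $(s,b)$ *tuned* if its amplitudes from the source have modulus at most $W\eta$ and its amplitudes from all $Y_{i,\pi_i}$, $i<s$, have modulus at most $\eta$. If $\rho(\mathbf F)<\Gamma^2$, at most one $b$ gives a tuned test.

*If a clique exists.* Assign its vertices to the positions, set each $t_l$ to the code of its $m$ vertices, and apply (T1). Call the users of the tests $(s,b)$ with $b\ne\pi_s$ *loud*, including their outputs. Call an AND gate loud if both inputs are loud. Call all remaining users, except the sources, *quiet*. Let each quiet gate choose $x\in\{0,1\}$ so as to hear only a quiet input, and let each loud gate choose $x=0$.

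The user $Y_{s,b}$ is loud exactly when $b=\pi_s$, so all conflict gates are quiet. Thus sources and quiet users hear only quiet users, and no cycle of nonzero amplitudes passes through a source. The only other cycles are the rings. Hence $\rho(\mathbf F)$ is the largest spectral radius of a ring, which is at most $1$.

*If $\rho(\mathbf F)<\Gamma^2$.* The vector $(\mathbf I-\mathbf F/\Gamma^2)^{-1}\mathbf 1$ is positive, and its entrywise square root $\boldsymbol\omega$ satisfies
$$
\omega_k\ge|a_{kj}|\,\omega_j/\Gamma\qquad(k\ne j).\tag{7}
$$
Call $\omega_k$ the *level* of user $k$, and scale so that the smallest level of a source is $1$. Since $|x|+|1-x|\ge1$, the level of an AND gate is at least the smaller input level divided by $2\Gamma$.

For each $l$ we find $\pi_1,\dots,\pi_m$ such that $Y_{s,\pi_s}$ has level at least $W\beta^s$. Suppose that $\pi_1,\dots,\pi_{s-1}$ have been found. By (T2), we can choose $\pi_s$ so that no test $(s,b)$ with $b\ne\pi_s$ is tuned. By (7), each of these tests has a ring user of level at least $\eta W\beta^{s-1}/\Gamma$, and hence an output of level at least $\eta W\beta^{s-1}/\Gamma^2$. After $n-2$ AND gates the level is still at least $W\beta^s$.

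If the $q$ chosen vertices did not form a clique, some conflict gate would have level at least $W\beta^m/(2\Gamma)$. Every source would then have level at least $W\beta^m/(2\Gamma^2)=2$, a contradiction.

*The tests for (a) and (b).* Let $A=m+1$ and $t(\boldsymbol\pi)=\sum_{i=1}^m\delta^i\pi_i$. Test $(s,b)$ has one ring of two users. The second hears the first with amplitude $1$. The first has receive parameters $x_0,\dots,x_{s-1}$. It hears the source with amplitude $W(x_0-t)$, each $Y_{i,b'}$ with $1\le i<s$ with amplitude $x_i-b'$, and the second user with amplitude
$$
R=\frac{x_0-\sum_{i=1}^{s-1}\delta^ix_i-\delta^sb}{2n\delta^{s+1}}.
$$
For (T1), if $b=\pi_s$ take $x_0=t$ and $x_i=\pi_i$, which gives $R\in[0,1]$. Otherwise take $x_0=\delta^sb$ and all other parameters zero. For (T2), note that $|R|\le\rho(\mathbf F)<\Gamma^2$. A tuned test therefore has
$$
\Big|t-\sum_{i=1}^{s-1}\delta^i\pi_i-\delta^sb\Big|\le2n\Gamma^2\delta^{s+1}+2\eta<\frac{\delta^s}2,
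$$
which holds for at most one integer $b$.

Choose $P$ by Lemma 3.2 with $B=4W^2$, $\rho_0=1$, and $\gamma=1/2$. In the network and in its reverse, $\gamma^*\ge1/2$ if there is a $q$-clique, and $\gamma^*<\Gamma^{-2}$ otherwise. We have $K=O(n^4)$ and $\log W=O(n^2\log(n\Gamma))$. Hence $L\le n^{C}\log_2(2\Gamma)$ for an absolute constant $C$, and the construction takes time polynomial in this bound.

For (a), take $d=1$, $m=q$, and $\Gamma=2^{n^{C'}}$. If the constant $C'$ is large enough in terms of $\alpha$, the gap $\Gamma^2/2$ exceeds $2^{L^{1-\alpha}}$. The claim follows because CLIQUE is NP-complete.

For (b), take $\Gamma=2$ and $q=(A-1)d\ge Ad/2$. ETH gives a constant $c_0>0$ such that 3-colorability of $\nu$-vertex graphs cannot be decided in time $O(3^{c_0\nu})$ [15]. We use the standard grouping argument (cf. [16]). Split the vertices into $q$ nearly equal groups. Form a graph whose vertices are the proper colorings of single groups, joining compatible colorings of different groups. It has $n=O(3^{\nu/q})$ vertices, and it has a $q$-clique exactly when the original graph is 3-colorable. An algorithm as in (b) would thus decide 3-colorability in time $3^{O(c+1/q)\nu}$. This is impossible for small $c$ and large $q_0$.

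Part (c) uses the same network with different tests, given in Appendix A. ■

## IV. Global Optimization Algorithms

Let $\mathbf w$ collect one nonzero vector $\mathbf w_k$ for each node on the small side, with $\mathbf w_k=1$ at single-antenna nodes. It has $D\le4d$ free real coordinates. Let $g(\mathbf w)$ be the optimum of (1) when each beamformer on the small side must be a multiple of $\mathbf w_k$. This restricted problem is a MISO or SIMO problem, so Fact 1 applies to it. Since $\gamma^*=\max_{\mathbf w}g(\mathbf w)$, it suffices to produce a short list that contains a good $\mathbf w$.

**Lemma 4.1:** Suppose that $g(\mathbf w)\ge\gamma^*/4$ and that, for every $k$, the unit vectors along $\mathbf w_k$ and $\mathbf w_k'$ are within distance $\xi$. Then $g(\mathbf w')\ge(1-6\sqrt K\Lambda^4\xi)\,g(\mathbf w)$.

*Proof:* Use unit receive beamformers, and change the directions on the small side while keeping the powers and the other beamformers. Each $\mathbf u_k^\dagger\mathbf H_{kj}\mathbf v_j/\sigma_k$ changes by at most $\xi\Lambda^2$. Hence
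$$
\sqrt{g(\mathbf w')}\ge\frac{\sqrt{g(\mathbf w)}-\xi\Lambda^2}{1+\xi\Lambda^2\sqrt K},
$$
and the claim follows from (2). ■

### A. Sign Cell Enumeration Algorithm

**Theorem 4.1:** For $\mathrm{MISO}_d$ and $\mathrm{SIMO}_d$ with $d\ge1$, an $\epsilon$-optimal point can be found

(a) in time $(L\Lambda/\epsilon)^{O(d)}$, for any $A$;

(b) in time $\big((K+1)^AL/\epsilon\big)^{O(d)}$, for any $\Lambda$.

Part (a) follows from Lemma 4.1 by trying a uniform grid for $\mathbf w$. Such a grid can have exponential size when $\Lambda$ is large. For part (b) we instead discretize the values of certain determinants. The next lemma justifies this. Its proof uses the classical choice of a basis of maximum volume [17].

**Lemma 4.2:** Let $\mathbf B$ and $\mathbf B'$ be complex matrices of the same size with $n$ columns, where $\mathbf B$ has rank $n$. Let $\eta\le1/3$, and suppose that $|\det\mathbf B'_S-\det\mathbf B_S|\le\eta|\det\mathbf B_S|$ for every set $S$ of $n$ rows. Then for every $\mathbf x$ there is an $\mathbf x'$ such that
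$$
|(\mathbf B'\mathbf x')_i-(\mathbf B\mathbf x)_i|\le3n\eta\,|(\mathbf B\mathbf x)_i|\quad\text{for all }i.
$$

*Proof:* Put $\mathbf y=\mathbf B\mathbf x$. Some set $S$ maximizes $|\det\mathbf B_S|/\prod_{l\in S}(|y_l|+\tau)$ for all $\tau$ in a positive sequence tending to zero. Both $\mathbf B_S$ and $\mathbf B'_S$ are invertible. Let $\mathbf C=\mathbf B\mathbf B_S^{-1}$ and $\mathbf C'=\mathbf B'(\mathbf B'_S)^{-1}$.

For $i\notin S$ and $l\in S$, Cramer's rule gives $C_{il}=\pm\det\mathbf B_{(S\setminus\{l\})\cup\{i\}}/\det\mathbf B_S$. The choice of $S$ implies $|C_{il}y_l|\le|y_i|$ in the limit. The hypothesis implies $|C'_{il}-C_{il}|\le\frac{2\eta}{1-\eta}|C_{il}|\le3\eta|C_{il}|$. Take $\mathbf x'=(\mathbf B'_S)^{-1}\mathbf y_S$. The rows in $S$ have no error, and summing over $l\in S$ bounds the error in the other rows. ■

For each node $j$ opposite the small side, form a matrix $\mathbf B_j(\mathbf w)$ by appending $K$ rows to the identity matrix of its array size. The $k$-th appended row is $\mathbf w_k^\dagger\mathbf H_{kj}$ for $\mathrm{MISO}_d$, and $(\mathbf H_{jk}\mathbf w_k)^\dagger$ for $\mathrm{SIMO}_d$. The sign cell enumeration algorithm (SCEA) is as follows. The integers $I$ and $b$ are fixed in the proof.

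> **SCEA**
>
> **S1. Polynomials:** Let $\mathcal F$ consist of the functions $\|\mathbf w_k\|^2$ and the real and imaginary parts of all maximal minors of all $\mathbf B_j(\mathbf w)$, the latter scaled to have integer coefficients.
>
> **S2. Thresholds:** Let $J=\lceil72A/\epsilon\rceil$ and $\Theta=\{0\}\cup\{\pm2^i(1+l/J):0\le i\le I,\ 0\le l<J\}$.
>
> **S3. Sampling:** Apply Fact 2, with precision $2^{-b}$, to the polynomials $f-\vartheta$ for $f\in\mathcal F$ and $\vartheta\in\Theta$.
>
> **S4. Completion:** For each listed $\mathbf w$ with nonzero blocks, solve the restricted problem to accuracy $\epsilon/4$ by Fact 1. Return the best solution.

*Proof of Theorem 4.1(b):* Scale and round an optimal $\mathbf w$. By Lemma 4.1, there is a point $\mathbf w^\circ$ whose real coordinates are integers of $O(L+\log(1/\epsilon))$ bits, with $g(\mathbf w^\circ)\ge(1-\epsilon/4)\gamma^*$. Each $f(\mathbf w^\circ)$ is an integer of modulus at most $2^I$, for a computable bound $I=\mathrm{poly}(L,\log(1/\epsilon))$.

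Let $\mathbf w$ be any point with the same sign vector as $\mathbf w^\circ$ in S3. If $f(\mathbf w^\circ)\in\Theta$, then $f(\mathbf w)=f(\mathbf w^\circ)$. Otherwise both values lie between the same two consecutive thresholds, which have equal signs. In both cases
$$
|f(\mathbf w)-f(\mathbf w^\circ)|\le|f(\mathbf w^\circ)|/J.
$$
Thus Lemma 4.2 applies to $\mathbf B_j(\mathbf w^\circ)$ and $\mathbf B_j(\mathbf w)$ with $\eta=1/J$.

Take a solution attaining $g(\mathbf w^\circ)$. Replace each $\mathbf w_k^\circ$ by $\mathbf w_k$, keeping its scalar multiplier, and replace the beamformers on the opposite side as in Lemma 4.2. Every $|\mathbf u_k^\dagger\mathbf H_{kj}\mathbf v_j|$ changes by a relative amount of at most $\xi=3A/J$. So does every beamformer norm, because of the identity rows and the polynomials $\|\mathbf w_k\|^2$. Dividing all transmit beamformers by $1+\xi$ restores the budgets. Hence
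$$
g(\mathbf w)\ge\frac{(1-\xi)^2}{(1+\xi)^4}\,g(\mathbf w^\circ)\ge(1-\epsilon/4)\,g(\mathbf w^\circ).
$$

Step S3 lists a point within $2^{-b}$ of such a $\mathbf w$, and $\|\mathbf w_k\|^2\ge1/2$. By Lemma 4.1, a suitable $b=O(L+\log(1/\epsilon))$ loses at most another factor $1-\epsilon/4$. So does S4. The output is therefore $\epsilon$-optimal.

Each $\mathbf B_j$ has at most $(K+1)^A$ maximal minors. They are multilinear in at most $d$ variable rows, so they have degree at most $d$ and can be expanded in time $2^{O(d)}\mathrm{poly}(L)$. Since $|\Theta|=O(IJ)$ and $D\le4d$, Fact 2 gives the stated running time. ■

By Theorem 3.2(b), the exponent $O(Ad)$ is optimal up to a constant factor under ETH, already for $\epsilon=1/2$.

### B. Local Interpolation Algorithm

Theorem 3.1 shows that, unless P = NP, the dependence on $1/\epsilon$ in Theorem 4.1(a) cannot be made polylogarithmic for $\mathrm{MISO}_1$. For extra transmit antennas it can.

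**Theorem 4.2:** For every fixed $d$, an $\epsilon$-optimal point of a $\mathrm{SIMO}_d$ network can be found in time polynomial in $L$, $\Lambda$, and $\log(1/\epsilon)$. The numbers of receive antennas are unrestricted.

The reason for the asymmetry is that a receive beamformer affects only its own user. Once the transmit directions and a feasible target are fixed, there is a least power vector. It does not depend on the budgets, and it varies analytically. In a MISO network, by contrast, the budgets constrain the transmit beamformers jointly and can simulate the facets of a polytope.

Write $\mathbf v_k=\sqrt{p_k}\,\mathbf w_k$ and $\mathbf h_{kj}=\mathbf H_{kj}\mathbf w_j$. Let $\mathbf y\in\mathbb R^{D+1}$ consist of the real coordinates of $\mathbf w$ and a target $\gamma$. With optimal receivers, the target is met exactly when $\mathbf p\ge\mathbf T(\mathbf p,\mathbf y)$, where
$$
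T_k(\mathbf p,\mathbf y)=\frac{\gamma}{\mathbf h_{kk}^\dagger\mathbf R_k^{-1}\mathbf h_{kk}}=\gamma\min_{\mathbf u^\dagger\mathbf h_{kk}=1}\mathbf u^\dagger\mathbf R_k\mathbf u,\qquad\mathbf R_k=\sigma_k^2\mathbf I+\sum_{j\ne k}p_j\mathbf h_{kj}\mathbf h_{kj}^\dagger.\tag{8}
$$
This is a standard interference function in the sense of Yates [18]. By the second expression, it is nondecreasing and concave in $\mathbf p$. The local interpolation algorithm (LIA) approximates its fixed point by polynomials in $\mathbf y$. The quantities $\kappa,r,n,\tau$ and the proof of Theorem 4.2 are given in Appendix B.

> **LIA**
>
> **S1. Covering:** Cover $[-1,1]^D\times[\gamma_0,\Lambda^4]$ by cubes $Q$ of side $\kappa r$.
>
> **S2. Interpolation:** On each $Q$, take the equispaced grid with $n+1$ points per coordinate. At each grid point, approximate the fixed point of $\mathbf T(\cdot,\mathbf y)$ by a prescribed number of iterations from $\mathbf 0$. Discard $Q$ if an iterate is undefined or leaves $[0,2\Lambda]^K$. Otherwise interpolate the results by polynomials $q_1,\dots,q_K$ of degree at most $n$ in each variable.
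>
> **S3. Maximization:** By bisection and Fact 2, maximize $\gamma$ to within $\tau$ subject to $\mathbf y\in Q$ and $(q_k(\mathbf y)-\tau)\|\mathbf w_k\|^2\le P_k$ for all $k$. If this system is feasible, list a rational approximation of the resulting $\mathbf w$.
>
> **S4. Completion:** Proceed as in SCEA.

## V. Conclusion

Measured in antennas, the hard instances of max-min transceiver design lie next to the tractable ones. One extra receive antenna makes a MISO network strongly NP-hard. A fixed number of extra transmit antennas leaves a SIMO network polynomial time solvable when the dynamic range is polynomially bounded. For a fixed number of extra antennas on either side, an FPTAS exists if the array size is bounded or the dynamic range is polynomially bounded. Without either restriction, even a very coarse approximation is NP-hard. These are worst-case results for one stream per user. The algorithms are meant to locate the boundary of tractability, and we have not evaluated them numerically.

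## Appendix A: Proof of Theorem 3.2(c)

Take $d=\Gamma=1$ and $m=q$ in the construction of Section III-B. We need tests in which each user has at most one parameter. Put $e_i(b)=1+\delta^ib$ and $t(\boldsymbol\pi)=\prod_{i=1}^me_i(\pi_i)$. All values of these functions used below lie in $[1,2]$.

Test $(s,b)$ has an *upper* ring and a *lower* ring, each with users $0,\dots,s$. User $i<s$ has one receive parameter, called $x_i$ in the upper ring and $x_i'$ in the lower ring. It hears its predecessor with amplitude equal to that parameter. The other amplitudes are as follows.

| Link | Upper ring | Lower ring |
|---|---|---|
| user $s$ from its predecessor | $1/e_s(b+\frac14)$ | $e_s(b-\frac14)$ |
| user $0$ from the source | $W(x_0-t)$ | $W(tx_0'-1)$ |
| user $i$ from $Y_{i,b'}$, $1\le i<s$ | $x_i-1/e_i(b')$ | $x_i'-e_i(b')$ |

For (T1), set all parameters to zero if $b\ne\pi_s$. If $b=\pi_s$, take $x_0=1/x_0'=t$ and $x_i'=1/x_i=e_i(\pi_i)$. Let $U=\prod_{i>s}e_i(\pi_i)$, so that $1\le U\le1+2n\delta^{s+1}=1+\delta^s/16$. The two gains are
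$$
\frac{e_s(b)\,U}{e_s(b+\frac14)}\quad\text{and}\quad\frac{e_s(b-\frac14)}{e_s(b)\,U},
$$
and both are at most $1-\delta^s/16$. Each ring has at most $2m$ users. A clique therefore gives $\rho(\mathbf F)\le1-\tau$ with $\tau=\delta^m/(16m)$.

For (T2), suppose that $\rho(\mathbf F)<1$, so that all gains are less than $1$. Suppose also that tests $(s,b)$ and $(s,b')$ with $b<b'$ are both tuned. Let $x_i$ refer to the upper ring of $b$, and $x_i'$ to the lower ring of $b'$. For $i\ge1$, tuning gives $|x_i'|\ge1-\eta$ and $|x_ix_i'|\ge1-3\eta$. The bound on the lower gain then gives $|x_0'|\le(1-\eta)^{-m}\le2$, so
$$
|x_0x_0'|\ge|tx_0'|-|x_0-t|\,|x_0'|\ge1-3\eta.
$$
The product of the two gains is thus at least
$$
(1-3m\eta)\,\frac{e_s(b'-\frac14)}{e_s(b+\frac14)}\ge\Big(1-\frac{\delta^m}8\Big)\Big(1+\frac{\delta^m}4\Big)>1,
$$
a contradiction.

Apply Lemma 3.2 with $B=4W^2$, $\rho_0=1-\tau$, and $\gamma=1+\tau$. The instance has polynomial length. We obtain $\gamma^*\ge1+\tau$ if there is a clique, and $\gamma^*<1$ otherwise. Finally, $\tau\ge1/W\ge2^{-L}$ because $W$ is a channel entry. ■

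## Appendix B: Proof of Theorem 4.2

Call a quantity *moderate* if it is at most $(K\Lambda)^C$, where $C$ depends only on $d$. Let $\mathbf y^*$ consist of optimal unit directions and $\gamma^*$. Step S4 returns the best of a list of feasible points, so for correctness we need only analyze a cube containing $\mathbf y^*$.

*1) Conditioning.* An optimal power vector $\mathbf p$ satisfies $\mathbf p\ge\mathbf T(\mathbf p,\mathbf y^*)$. Iteration from $\mathbf 0$ therefore increases to a fixed point $\mathbf p^*$ with $p_k^*\le P_k$. Put $\mu=\gamma_0\Lambda^{-4}$. By (2) and (8),
$$
\mu\Lambda\le T_k(\mathbf 0,\mathbf y^*)\le p_k^*\le\Lambda.
$$
Let $\mathbf J$ be the entrywise nonnegative Jacobian of $\mathbf T$ in $\mathbf p$ at $(\mathbf p^*,\mathbf y^*)$. Concavity gives $\mathbf J\mathbf p^*\le\mathbf p^*-\mathbf T(\mathbf 0,\mathbf y^*)\le(1-\mu)\mathbf p^*$. Summing the Neumann series yields
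$$
\|(\mathbf I-\mathbf J)^{-1}\|_\infty\le\mu^{-2}.\tag{9}
$$

*2) Analytic continuation.* The map $\mathbf T$ is rational in the real variables $(\mathbf p,\mathbf y)$. We now let these variables be complex. At $(\mathbf p^*,\mathbf y^*)$ we have $\|\mathbf R_k^{-1}\|\le\Lambda$ and $\mathbf h_{kk}^\dagger\mathbf R_k^{-1}\mathbf h_{kk}=\gamma^*/p_k^*\ge\gamma_0/\Lambda$. A perturbation of size $\xi\le1$ changes $\mathbf R_k$, $\mathbf h_{kk}$, and the continuation of $\mathbf h_{kk}^\dagger$ by a moderate multiple of $\xi$. Hence $\mathbf T$ is holomorphic and moderately bounded on a polydisc whose inverse radius is moderate. By Cauchy's estimates, its first and second derivatives are moderate on the polydisc of half that radius.

Consider $\Phi_{\mathbf y}(\mathbf p)=\mathbf p+(\mathbf I-\mathbf J)^{-1}(\mathbf T(\mathbf p,\mathbf y)-\mathbf p)$. Its derivative in $\mathbf p$ vanishes at $(\mathbf p^*,\mathbf y^*)$. By (9) and the derivative bounds, there are radii $r\le r_1\le\mu\Lambda/2$, each of the form $(K\Lambda)^{-C}$, with the following property. For $\|\mathbf y-\mathbf y^*\|_\infty\le r$, the map $\Phi_{\mathbf y}$ is a $\frac12$-contraction on $\|\mathbf p-\mathbf p^*\|_\infty\le r_1$ and moves $\mathbf p^*$ by at most $r_1/2$.

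Its iterates converge uniformly to a holomorphic function $\mathbf p(\mathbf y)$ with
$$
\mathbf p(\mathbf y)=\mathbf T(\mathbf p(\mathbf y),\mathbf y),\qquad\mathbf p(\mathbf y^*)=\mathbf p^*,\qquad|p_k(\mathbf y)|\le2\Lambda.
$$
For real $\mathbf y$ this vector is real and positive. We take $r$ small enough that also $\gamma\ge\gamma_0/2$ and $1/2\le\|\mathbf w_k\|^2\le2$ at all these real points.

*3) Evaluation.* For such a real $\mathbf y$, we have $T_k(\mathbf 0,\mathbf y)\ge\mu\Lambda/4\ge(\mu/8)p_k(\mathbf y)$. If $(1-e)\mathbf p(\mathbf y)\le\mathbf p\le\mathbf p(\mathbf y)$ with $e\in[0,1]$, monotonicity and concavity give
$$
\big(1-(1-\mu/8)e\big)\,\mathbf p(\mathbf y)\le\mathbf T(\mathbf p,\mathbf y)\le\mathbf p(\mathbf y).
$$
Thus $O(\mu^{-1}\log(\Lambda/\zeta))$ iterations from $\mathbf 0$, each rounded down to $O(\log(K\Lambda/\zeta))$ bits, compute $\mathbf p(\mathbf y)$ to within $\zeta$. The iterates stay in $[0,2\Lambda]^K$.

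*4) Interpolation.* Put $\kappa=2^{-D-2}$ and $\zeta=\kappa^n$. Let $Q$ be a cube of side $\kappa r$ containing $\mathbf y^*$. By part 3, it is not discarded. Cauchy's estimate along complex lines through $\mathbf y^*$ shows that the Taylor polynomial of $p_k$ of total degree $n$ has error at most $2\Lambda\sum_{i>n}\kappa^i\le2\Lambda\kappa^n$ on $Q$.

For $n+1$ equispaced nodes, the $i$-th Lagrange polynomial is bounded by $\binom ni$ on the interpolation interval. The tensor interpolation operator therefore has norm at most $2^{n(D+1)}$, and it reproduces the Taylor polynomial. Consequently, on $Q$,
$$
|q_k-p_k|\le\big(1+2^{n(D+1)}\big)2\Lambda\kappa^n+2^{n(D+1)}\zeta\le5\Lambda2^{-n}\triangleq\tau.
$$

*5) Accuracy and running time.* The point $\mathbf y^*$ is feasible in S3, so the bisection reaches a feasible $\mathbf y$ with $\gamma\ge\gamma^*-\tau$. The powers $\mathbf p(\mathbf y)$ attain the target $\gamma$ and satisfy
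$$
p_k(\mathbf y)\|\mathbf w_k\|^2\le P_k+4\tau\le(1+4\tau\Lambda)P_k.
$$
Dividing them by $1+4\tau\Lambda$ shows that $g(\mathbf w)\ge(\gamma^*-\tau)/(1+4\tau\Lambda)$. By (2), this is at least $(1-\epsilon/2)\gamma^*$ for a suitable $n=O(\log(K\Lambda/\epsilon))$. By Lemma 4.1, approximating $\mathbf w$ to $O(\log(K\Lambda/\epsilon))$ bits loses at most a factor $1-\epsilon/4$. So does S4, and the output is $\epsilon$-optimal.

The number of cubes is moderate. Each requires $(n+1)^{D+1}$ evaluations and $O(\log(\Lambda/\tau))$ applications of Fact 2, with $K+O(D)$ polynomials of degree $O(nD)$ in $D+1$ variables. For fixed $d$, the total time is polynomial in $L$, $\Lambda$, and $\log(1/\epsilon)$. ■
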